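# Necessary and sufficient conditions for bootstrapping the supremum of a weighted empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For weights that are monotone near 0 and 1, we give an integral test that decides whether the supremum of the weighted uniform empirical process can be bootstrapped. If the weight passes the test and the resample size satisfies $\liminf m/n>0$, the bootstrap is consistent in Kolmogorov distance and its confidence bands are asymptotically correct at all levels. No limit law is needed. If the weight fails the test, then with the usual norming $m^{1/2}$ neither property holds for any $m\to\infty$. We also show that bands based on the uniform quantile process are asymptotically correct for every weight with a bounded weighted Brownian bridge if and only if $m$ is of the exact order $n$. Whenever $\liminf m/n=0$, there is such a weight for which nominal 95% bands have coverage tending to zero along a subsequence.

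## 1. Introduction

Bickel and Freedman (1981) showed that the bootstrap of Efron (1979) gives asymptotically correct confidence bands for a distribution function. Our starting point is the paper [S] on bootstrapped mean residual life, total time on test and Lorenz processes. It extends this method by means of weighted approximations, for which see also S. Csörgő and Mason (1989). Two hypotheses recur in [S]. The weights are Chibisov–O'Reilly functions, and the resample size $m=m(n)$ satisfies

$$0<\liminf m/n\le\limsup m/n<\infty ,\tag{1.1}$$

which is condition (2.6) there. We determine how far these hypotheses can be relaxed for weighted confidence bands. We first fix the notation.

Let $G_n$ be the empirical distribution function of independent uniform $(0,1)$ variables $U_1,\dots,U_n$, and let $G_{m,n}$ be that of $m$ independent draws from $G_n$. Throughout, $m=m(n)\to\infty$, and $P^*$ denotes conditional probability given the sample. Put

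$$\alpha_n(s)=n^{1/2}(G_n(s)-s),\qquad \alpha_{m,n}(s)=m^{1/2}(G_{m,n}(s)-G_n(s)).$$

As in [S], $\mathcal Q$ is the class of positive measurable functions $q$ on $(0,1)$ with the following property: for some $0<\delta<1/2$, $q$ is bounded away from zero on $[\delta,1-\delta]$, and $q(s)$ and $q(1-s)$ are nondecreasing on $(0,\delta]$. For $q\in\mathcal Q$ let

$$T_n=\sup_{0<s<1}|\alpha_n(s)|/q(s),\qquad T_{m,n}=\sup_{0<s<1}|\alpha_{m,n}(s)|/q(s),$$

and let $c_{m,n}(\alpha)=\inf\{x:P^*\{T_{m,n}\le x\}\ge1-\alpha\}$. We call the bootstrap *consistent* if

$$\sup_x|P^*\{T_{m,n}\le x\}-P\{T_n\le x\}|=o_P(1),\tag{1.2}$$

and we call its bands *asymptotically correct* if

$$P\{T_n\le c_{m,n}(\alpha)\}\to1-\alpha\quad\text{for every }0<\alpha<1.\tag{1.3}$$

For a continuous distribution function $F$ and a given width function $g=q\circ F$, the probability in (1.3) is the coverage probability of the band $F_n\pm c_{m,n}(\alpha)n^{-1/2}g$ on $\{0<F<1\}$.

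Proposition 2 of [S] shows that $\alpha_{m,n}/q$ is uniformly approximated by a weighted Brownian bridge exactly when $q$ is a Chibisov–O'Reilly function. Giné and Zinn (1990) proved the corresponding equivalence for general classes of functions. These results do not decide (1.2) or (1.3), since a supremum can behave well when the process does not converge. Limit laws for $T_n$ outside the Chibisov–O'Reilly class were found by Eicker (1979), Jaeschke (1979), Mason (1983), and M. Csörgő, S. Csörgő, Horváth and Mason [Cs-Cs-H-M] (1986). S. Csörgő and Mason (1989) developed the bootstrap parallel of the weighted theory. Chernozhukov, Chetverikov and Kato (2014) showed that anti-concentration can replace a limit law in justifying bootstrap bands, and we use this idea for sufficiency.

For the sample mean, the role of extreme observations in bootstrap failure is known from Athreya (1987), Giné and Zinn (1989) and Hall (1990). Extreme observations are also the obstruction here. Most of our work goes into showing that neither the choice of $m$ nor the dependence between $T_n$ and $c_{m,n}(\alpha)$ can compensate for them.

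The results are stated in Section 2 and illustrated in Section 3. Section 4 contains the technical tools, and the theorems are proved in Section 5.

## 2. Bootstrapped weighted empirical and quantile bands

**2.1.** For $0<s\le1/2$ put

$$\bar q(s)=\min\{q(s),q(1-s)\},\qquad \ell(s)=\bar q(s)/s^{1/2}.$$

A weight $q\in\mathcal Q$ is a Chibisov–O'Reilly function if

$$\int_0^{1/2}s^{-1}\exp(-c\,\ell^2(s))\,ds<\infty\tag{2.1}$$

for all $c>0$. We call $q$ *admissible* if

$$J(t,c):=\int_t^{1/2}s^{-1}\exp\Big(-c\,\frac{\ell^2(s)}{\ell^2(t)}\Big)ds\to\infty\quad\text{as }t\downarrow0,\ \text{for all }c>0.\tag{2.2}$$

**THEOREM 1.** *Let $q\in\mathcal Q$.*

*(i) If $q$ is admissible and $\liminf m/n>0$, then (1.2) and (1.3) hold.*

*(ii) If $q$ is not admissible, then (1.2) and (1.3) both fail for every sequence $m(n)\to\infty$.*

Part (ii) concerns the norming $m^{1/2}$ used in [S]. It makes no claim about normings tailored to a particular weight.

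**2.2.** Let $Q_n$ and $Q_{m,n}$ be the quantile functions of $G_n$ and $G_{m,n}$. Put $\beta_n(s)=n^{1/2}(s-Q_n(s))$ and $\beta_{m,n}=m^{1/2}(Q_n-Q_{m,n})$. The quantile bands are based on

$$S_n=\sup_{1/n\le s\le1-1/n}|\beta_n(s)|/q(s),\qquad S_{m,n}=\sup_{1/m\le s\le1-1/m}|\beta_{m,n}(s)|/q(s).$$

For these bands, (1.2) and (1.3) are read with $S$ in place of $T$.

**THEOREM 2.** *Let $q\in\mathcal Q$ and assume (1.1). The bootstrap of $S_n$ is consistent if and only if $q$ is admissible. In that case the quantile bands are asymptotically correct.*

**2.3.** Let $B$ be a Brownian bridge, and let $\mathcal Q_0$ be the class of $q\in\mathcal Q$ for which $\sup|B|/q<\infty$ almost surely. By Cs-Cs-H-M (1986), these are the weights that satisfy (2.1) for some $c>0$.

For $q\in\mathcal Q_0$, the law of $T_n$ converges weakly to that of $\sup|B|/q$. So does the conditional law of $T_{m,n}$, in probability, for any $m\to\infty$ (see Proposition 3). One might therefore expect (1.1) to be a technical restriction, especially since $m=o(n)$ is the usual remedy when the bootstrap is in doubt (Bickel, Götze and van Zwet (1997)). The next theorem shows that the restriction is needed.

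**THEOREM 3.** *Let $m(n)\to\infty$.*

*(i) If $\liminf m/n=0$ and $0<\varepsilon<1$, there is a $q\in\mathcal Q_0$ such that, for every $\alpha\in(\varepsilon,1)$, the coverage probabilities of both the empirical and the quantile band have lower limit $0$.*

*(ii) If $\limsup m/n=\infty$, there is a Chibisov–O'Reilly function $q$ such that, for every $\alpha\in(0,1)$, the coverage probability of the quantile band has upper limit $1$.*

*Consequently, the quantile bands are asymptotically correct for all $q\in\mathcal Q_0$ if and only if (1.1) holds. The empirical bands are so if and only if $\liminf m/n>0$.*

For the weight in (i), Efron's choice $m=n$ gives asymptotically correct bands. The failure for small $m$ occurs at one fixed distribution, unlike the failures of uniformity in Andrews and Guggenberger (2010).

For this weight $P\{\sup|B|/q=1\}\ge1-\varepsilon$. Thus Lemma 1 of [S], which asserts that bounded Gaussian suprema have no positive atom, needs a further hypothesis such as sample continuity. That Gaussian suprema can have such atoms is known; see Hoffmann-Jørgensen, Shepp and Dudley (1979).

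## 3. Examples

(a) Every $q\in\mathcal Q_0$ is admissible, and so is every $q\in\mathcal Q$ with $\liminf_{s\downarrow0}\ell(s)>0$. Both facts follow from Lemma 1 and Proposition 1 below. The second covers the Eicker–Jaeschke weight $(s(1-s))^{1/2}$ and all larger weights in $\mathcal Q$, however irregular.

(b) If $\ell$ is slowly varying at zero, then $\liminf_{t\downarrow 0} J(t,c)\ge e^{-c}\log K$ for every $K>1$, so $q$ is admissible. An example is $\ell(s)=\exp(-(\log(1/s))^a)$ with $0<a<1$.

(c) If $\bar q(s)=s^a$ with $a>1/2$, then $J(t,c)\le\int_1^\infty x^{-1}\exp(-cx^{2a-1})\,dx$, so $q$ is not admissible.

(d) Take any $1/2=t_1>t_2>\cdots\downarrow0$, and let $q(s)=q(1-s)=2^{-j}t_j^{1/2}$ on $(t_{j+1},t_j]$. Then

$$J(t_j,c)\le\sum_{i<j}\int_0^{t_i}s^{-1}\exp(-c4^{j-i}t_i/s)\,ds\le\sum_{i<j}\frac{1}{c4^{j-i}}\le\frac1c,$$

so $q$ is not admissible. By choosing the $t_j$ sparse, we can make $\ell$ exceed, near zero, any prescribed function that tends to zero. Hence the lower bound in (a) cannot be weakened. Comparison with (b) shows that enlarging a weight can destroy the validity of the bootstrap.

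## 4. Technical tools

Fix $q\in\mathcal Q$ and write $\bar s=\min(s,1-s)$. For $0<t\le1/2$ put

$$\|f\|_t=\sup_{\bar s\ge t}\frac{|f(s)|}{q(s)},\qquad \|f\|=\sup_{0<s<1}\frac{|f(s)|}{q(s)},\qquad \mu(t)=E\|B\|_t,\qquad d(t)=\sup_{\bar s\le t}\frac{\bar s}{q(s)}.$$

The letter $C$ denotes constants that may change from line to line.

We use two standard Gaussian bounds. The variance of the absolute supremum of a bounded centered Gaussian process is at most the supremum of its variances. Also, $P\{\sup_{\bar s\le t}|B(s)|>xt^{1/2}\}\le Ce^{-x^2/C}$. From the latter bound and $E|B(s)|\ge\bar s^{1/2}/2$ we get

$$\bar s^{1/2}/q(s)\le2\mu(t)\qquad(\bar s\ge t),\tag{4.1}$$

$$\mu(u)\le\mu(t)+Ct^{1/2}/\bar q(u)\qquad(u\le t\le\delta).\tag{4.2}$$

**LEMMA 1.** *There is an absolute constant $C_1$ with the following property. If $s_1,\dots,s_N\in[t,1/2]$ satisfy $s_{i+1}\ge4s_i$ and $\ell(s_i)\le r$, then $N\le\exp(C_1r^2\mu^2(t))$. In particular, if $\mu$ is bounded, then $\ell(s)\to\infty$ as $s\downarrow0$.*

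*Proof.* Choose $s_i'\in\{s_i,1-s_i\}$ with $q(s_i')=\bar q(s_i)$. The variables $Z_i=B(s_i')/s_i^{1/2}$ have variances at least $1/2$ and correlations at most $1/2$. Hence $E(Z_i-Z_j)^2\ge1/2$ for $i\ne j$. Sudakov's inequality gives $(\log N)^{1/2}\le CE\max_i Z_i\le Cr\mu(t)$. ∎

By Fernique's theorem, $\mu$ is bounded when $q\in\mathcal Q_0$.

**PROPOSITION 1.** *The weight $q$ is admissible if and only if $\ell(t)\mu(t)\to\infty$ as $t\downarrow0$.*

*Proof.* Let $\nu(r)$ be the measure, with respect to $ds/s$, of $\{s\in[t,1/2]:\ell(s)\le r\}$. Applying Lemma 1 to a maximal subset whose points have ratios at least 4, we get $\nu(r)\le3\exp(C_1r^2\mu^2(t))$. If $\ell(t)\mu(t)\le C_0$ and $c=2C_1C_0^2$, then

$$J(t,c)=\int_0^\infty\nu(\ell(t)y^{1/2})\,ce^{-cy}\,dy\le6 .$$

Thus (2.2) implies $\ell(t)\mu(t)\to\infty$.

Conversely, suppose that $J(t,c)\le C$ for some $c$ along a sequence $t\downarrow0$. Let $t\le u\le\delta$ and $\ell(u)<\ell(t)$. Since $\bar q$ is monotone, the interval $[u\ell^2(u)/\ell^2(t),u]$ lies in $[t,u]$, and $\ell\le\ell(t)$ on it. Hence $2e^{-c}\log(\ell(t)/\ell(u))\le C$. So there is a $c_1>0$ such that $\ell\ge c_1\ell(t)$ on $[t,\delta]$. In particular, $\ell(t)$ is bounded along the sequence.

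For $t_j=2^jt\le\delta$, $j\ge0$, put $r_j=\ell(t_j)/\ell(t)\ge c_1$. Since $\ell^2\le2\ell^2(t_j)$ on $[t_j/2,t_j]$, we have $\sum_je^{-2cr_j^2}\le C$. Therefore, for large $x$,

$$P\Big\{\ell(t)\sup_{t\le\bar s\le\delta}\frac{|B(s)|}{q(s)}>x\Big\}\le C\sum_je^{-x^2r_j^2/C}\le C\exp\{-(x^2/C-2c)c_1^2\}.$$

It follows that $\ell(t)\mu(t)\le C+\ell(t)\mu(\delta)$, which is bounded along the sequence. ∎

Next we quote the approximations that we need. Let $G'_m,Q'_m,\alpha'_m,\beta'_m$ belong to a second uniform sample. We may take $G_{m,n}=G'_m\circ G_n$ and $Q_{m,n}=Q_n\circ Q'_m$. On a suitable space there are Brownian bridges $B_n$ and $B'_m$, with all primed objects independent of all unprimed ones, such that the following hold uniformly in the stated ranges.

* (A) $\alpha_n-B_n=O_P(n^{-1/8}\bar s^{3/8})$ for $\bar s\ge1/n$. The same holds for $\beta_n-B_n$ for $\bar s\ge a/n$, with any fixed $a>0$. The primed processes satisfy the same bounds with $m$ in place of $n$.
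* (B) $\alpha_{m,n}-B'_m=O_P((m\wedge n)^{-1/8}\bar s^{3/8})$ for $\bar s\ge1/m$ and $\min U_i\le s<\max U_i$.
* (C) $G_n(s)/s$ and $(1-G_n(s))/(1-s)$ are $O_P(1)$ on $(0,1)$, and likewise for $G_{m,n}$. The ratios $Q'_m(s)/s$ and $(1-Q'_m(s))/(1-s)$ and their reciprocals are $O_P(1)$ for $\bar s\ge1/m$.

Statement (A) is due to Cs-Cs-H-M (1986). Statement (B) is the case $\nu=1/8$ of Proposition 1 of [S]; see also S. Csörgő and Mason (1989). The linear bounds (C) are (4.3)–(4.6) and (4.14) of [S].

**PROPOSITION 2.** *We have*

$$\sup_{0<s<1}\frac{|\gamma(s)-B(s)1\{\bar s\ge1/k\}|}{\min(k^{1/2}\bar s,\;k^{-1/8}\bar s^{3/8})}=O_P(1)\tag{4.3}$$

*for each of the following choices of $(\gamma,B,k)$:*

1. $(\alpha_n,\,B_n,\,n)$;
2. $(\beta_n1\{\bar s\ge1/n\},\,B_n,\,n)$;
3. $(\alpha_{m,n},\,B'_m,\,m\wedge n)$;
4. $(\beta_{m,n}1\{\bar s\ge1/m\},\,B'_m,\,m)$, *provided that $m=O(n)$.*

*Proof.* Cases 1 and 2 follow from (A) and (C).

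In case 3 fix $K\ge1$. With probability at least $1-2e^{-K}$, (B) covers the range $\bar s\ge K/k$. On $\bar s\le K/k$ the bridge is $O_P(k^{-1/2})$, so it suffices to show that $\alpha_{m,n}=O_P(k^{1/2}\bar s)$ there. For $m\le n$ this follows from (C). For $m>n$, the process $\alpha_{m,n}=\alpha'_m\circ G_n$ is $O_P(n^{-1/2})$ on this range, by (C) and Doob's inequality. It vanishes for $\bar s<\min_i\bar U_i$, and $1/\min_i\bar U_i=O_P(n)$. This gives the required bound.

Case 4 is in [S] under (1.1). For $m=O(n)$ we use the same decomposition,

$$\beta_{m,n}(s)=\beta'_m(s)+(m/n)^{1/2}\{\beta_n(Q'_m(s))-\beta_n(s)\}.$$

By (A) and (C), we may replace $\beta'_m$ by $B'_m$ and $\beta_n$ by $B_n$. By (A) and Brownian scaling, $m|Q'_m(s)-s|=O_P((m\bar s)^{2/3})$ for $\bar s\ge1/m$. For a Wiener process $W$ and any $K$, the Borel–Cantelli lemma gives

$$\sup\{|W(y)-W(x)|/x^{3/8}:x\ge1,\ y\ge0,\ |y-x|\le Kx^{2/3}\}<\infty\quad\text{a.s.}$$

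Write $B_n(s)=m^{-1/2}(W(ms)-sW(m))$, reversing time for $s>1/2$. We obtain $B_n(Q'_m(s))-B_n(s)=O_P(m^{-1/8}\bar s^{3/8})$, as required. ∎

The denominator in (4.3) is at most $\bar s^{1/2}$. Hence, by (4.1), in all four cases

$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{0<t\le1/2}P\{\|\gamma\|_t>x\mu(t)\}=0.\tag{4.4}$$

**PROPOSITION 3.** *Let $q$ be admissible. For $0<t<1/2$ the law of $\|B\|_t$ is continuous, and for each $K\ge1$*

$$P\{\|B\|_t\ne\|B\|_{Kt}\}\to0\quad\text{as }t\downarrow0.\tag{4.5}$$

*In cases 1 and 2 of Proposition 2,*

$$\sup_x|P\{\|\gamma\|\le x\}-P\{\|B\|_{1/k}\le x\}|\to0.\tag{4.6}$$

*In cases 3 and 4, (4.6) holds in probability with $P^*\{\|\gamma\|\le x\}$ as the first term.*

*Proof.* We perturb the boundary by a change of measure, as in Novikov, Frishling and Kordzakhia (1999). Let $h\ge0$ be absolutely continuous with $h(0)=h(1)=0$, and put

$$\Gamma_\pm=\{|B|\le xq\pm h\text{ on }[t,1-t]\}.$$

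On $\Gamma_+\setminus\Gamma_-$, one of $B$ and $-B$ stays below $xq+h$ but not below $xq-h$. By the Cameron–Martin formula, the laws of $B$ and $B+2h$ are within $\|h'\|_{L^2}$ in total variation. Thus, for all $x$,

$$P(\Gamma_+\setminus\Gamma_-)\le2\|h'\|_{L^2}.\tag{4.7}$$

If $x>0$ and $h$ is positive on $[t,1-t]$, then $\{\|B\|_t=x\}\subset\Gamma_+\setminus\Gamma_-$. Scaling $h$ down to zero shows that there is no atom at $x$. There is clearly none at zero.

We also need

$$P\{\|B\|_t\le a\mu(t)\}\le\max(a^{1/2},4a),\qquad0<a\le1/2.\tag{4.8}$$

Let $\sigma^2$ be the supremum of the variances of $B/q$ on $[t,1-t]$. If $\sigma\ge a^{1/2}\mu(t)$, then (4.8) follows by considering a single coordinate. Otherwise it follows from Chebyshev's inequality.

By (4.2) and Proposition 1, $\mu(t/2)\le\mu(t)+o(\mu(t/2))$. So $\mu(t/2)\le2^{1/2}\mu(t)$ for small $t$, and

$$d(t)=\sup_{s\le t}\frac{s^{1/2}}{\ell(s)}=o\Big(\sup_{s\le t}s^{1/2}\mu(s)\Big)=o(t^{1/2}\mu(t)).$$

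Fix $K\ge1$ and take $t=K/k$. By (4.3),

$$\sup_{\bar s<t}|\gamma(s)|/q(s)=O_P(k^{1/2}d(t))=o_P(\mu(t)).$$

By (4.8), this supremum is at most $\|B\|_t$ with probability tending to one. The same argument applies to $\gamma=B1\{\bar s\ge1/k\}$ with real $k\to\infty$, and gives (4.5).

Now let $h(s)=Lk^{-1/8}\bar s^{3/8}$ for $\bar s\ge t$, extended linearly to zero at both ends. Then $\|h'\|_{L^2}\le CLK^{-1/8}$. Let $\Omega$ be the event that $|\gamma-B|\le h$ on $[t,1-t]$ and $\sup_{\bar s<t}|\gamma|/q\le\|B\|_t$. On $\Omega$, both $\{\|\gamma\|\le x\}$ and $\{\|B\|_t\le x\}$ lie between $\Gamma_-$ and $\Gamma_+$. In cases 3 and 4, $B$ is independent of the sample, so (4.7) gives

$$E\sup_x|P^*\{\|\gamma\|\le x\}-P\{\|B\|_t\le x\}|\le P(\Omega^c)+CLK^{-1/8}.$$

In cases 1 and 2 the same bound holds unconditionally. Use (4.5) and let $n\to\infty$, then $K\to\infty$, and then $L\to\infty$. ∎

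Let $p_n=P^*\{T_{m,n}\ge T_n\}$. Given the sample, $T_{m,n}$ takes finitely many values, so $T_n\le c_{m,n}(\alpha)$ if and only if $p_n>\alpha$. Thus (1.3) says that $p_n$ is asymptotically uniform on $(0,1)$.

**LEMMA 2.** *Assume (1.2) or (1.3).*

*(a) $\limsup P\{p_n\le a\}\le a$ for $0<a<1$.*

*(b) Let $E_n$ be events with $P(E_n\cap\{T_n=x\})=0$ for all $x\le\infty$. Let $V_n$ be nonrandom unions of a bounded number of intervals, of total length $|V_n|$. Then $P(E_n\cap\{p_n\in V_n\})\le|V_n|+o(1)$.*

*Proof.* Under (1.3), both statements follow from Pólya's theorem. Under (1.2), $p_n=p_n'+o_P(1)$, where $p_n'$ is the function $x\mapsto P\{T_n\ge x\}$ evaluated at $T_n$. Randomizing at the atoms of $T_n$ gives a uniform variable that is at most $p_n'$ and equals $p_n'$ off the atoms. Both statements follow. ∎

The last lemma is Hoffmann-Jørgensen's inequality (Ledoux and Talagrand (1991), Proposition 6.8) combined with symmetrization.

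**LEMMA 3.** *There are absolute constants $\varepsilon_0>0$ and $C$ with the following property. Let $\Sigma$ be a finite sum of independent centered random vectors in a finite-dimensional normed space, each of norm at most $b$. If $P\{\|\Sigma\|>b\}\le\varepsilon_0$, then $E\|\Sigma\|^{16}\le Cb^{16}$.*

## 5. Proofs of Theorems 1, 2, 3

*Proof of Theorem 1(i).* By (4.5) and (4.6), the distribution function of $T_n$ and the conditional distribution function of $T_{m,n}$ are both uniformly close to the continuous distribution function $\Psi_n$ of $\|B\|_{1/n}$. This gives (1.2). It also shows that $p_n=1-\Psi_n(T_n)+o_P(1)$ is asymptotically uniform, which is (1.3). ∎

*Proof of Theorem 1(ii).* Suppose that $q$ is not admissible but that (1.2) or (1.3) holds. We shall choose $n$ so that, with small probability, a single extreme observation determines $T_n$. On that event $p_n$ will contradict Lemma 2.

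We write

$$\alpha_{m,n}(s)=m^{-1/2}\sum_{i=1}^n(N_i-\rho)1\{U_i\le s\},\qquad\rho=m/n,$$

where the multinomial counts $N_i$ are independent of the sample.

*Step 1. The drift near the endpoints.* We claim that, for some $K$ and all large $n$,

$$n^{1/2}d(1/n)\le K\mu(1/n).\tag{5.1}$$

The event $\{\min_i\bar U_i>1/n\}$ has probability tending to $e^{-2}$. On it, $T_n\ge n^{1/2}d(1/n)$ and $T_{m,n}=\|\alpha_{m,n}\|_{1/n}$. If (5.1) failed for every $K$, then by (4.4) we would have $p_n\to0$ in probability on this event along a subsequence. This contradicts Lemma 2(a).

*Step 2. Choice of a scale.* By Proposition 1, $\ell(t)\mu(t)\le C_0$ along a sequence $t\downarrow0$, to which we restrict attention. Put $M=\mu(t)$. By Lemma 1, $M\to\infty$. Define

$$D(v)=\{s:q(s)\le1/v\},\qquad\lambda(v)=|D(v)|,\qquad w(v)=v^2\lambda(v).$$

For large $v$, the set $D(v)$ consists of at most two intervals, adjoining 0 and 1. For $v_0=1/\bar q(t)$ we have $w(v_0)\ge t/\bar q^2(t)\ge M^2/C_0^2$.

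Call $v\le v_0$ *heavy* if $w(v)\ge M^2/(2C_0^2)$. Heavy values tend to infinity with $M$, since $w(v)\le v^2$. For heavy $v$, the longer interval of $D(v)$ has length at least $t$. Let $s(v)$ be the larger of $t$ and half this length. Then

$$\lambda(v)/4\le s(v)\le\lambda(v),\qquad\bar q(s(v))\le1/v,\qquad\ell^2(s(v))\le4/w(v).$$

Hence $\ell(s(v))\le3C_0/M$, and $w(v)\le16M^2$ by (4.1).

Put $R=23C_0$. If $v$ and $v'\le v/R$ are heavy, then $s(v')/s(v)\ge R^2/(128C_0^2)\ge4$. By Lemma 1, a sequence of heavy values with successive ratios at least $R$ has at most $N_0=\lceil\exp(9C_1C_0^2)\rceil$ terms.

Define $\varepsilon$ by $(1-\varepsilon)^{N_0}=1/2$. Starting from $v_0$, choose $v_{i+1}\le v_i/R$ with $w(v_{i+1})>(1-\varepsilon)w(v_i)$ for as long as possible. This stops in fewer than $N_0$ steps, at a heavy value $v$ for which

$$w(v')\le(1-\varepsilon)w(v)\quad\text{for all }0<v'\le v/R.\tag{5.2}$$

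Note that $t\le\lambda(v)\to0$, and that $\varepsilon$ and $R$ do not depend on $t$.

*Step 3. One extreme observation.* Put $\eta=\varepsilon^3/1000$ and $\theta=e^{-2/\eta}/2$. Let $A>0$ be small. The constants $C$ below may depend on the constants already chosen, but not on $A$ or $t$. We first fix $A$ sufficiently small and then let $t\downarrow0$. Set

$$n=\lfloor A/\lambda(v)\rfloor,\quad \tau_0=\frac{A^{3/4}}{n},\quad\tau=\frac{A^{3/4}}{m\wedge n},\quad z=\frac{v}{n^{1/2}},\quad b=MA^{-3/8}.$$

Then $t\le\lambda(v)<\tau_0\le\tau\to0$. Since $v$ is heavy, $z\ge MA^{-1/2}/C$, and so $b/z\le CA^{1/8}$.

The probability that exactly one observation lies in $D(v)$ tends to $Ae^{-A}$. By symmetry we may condition on this observation being $U_1$. Let $P_1$ be the resulting probability, and let $Y$ be the number of $i\ge2$ with $\bar U_i\le\tau$. We claim that there is an event $\mathcal E$, determined by the sample, with $P_1(\mathcal E)\ge1-\theta$, on which

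$$\min_{i\ge2}\bar U_i>\tau_0,\quad Y\le Cn\tau,\quad\|\alpha_n\|_{\tau_0}\le Cb,\quad P^*\{\|\alpha_{m,n}\|_\tau\ge z/2\}\le CA^2.\tag{5.3}$$

The first two statements follow from Markov's inequality.

For the other two, obtain $P_1$ from an unconditioned sample in two moves. First condition on $U_2,\dots,U_n\notin D(v)$, an event of probability at least $1/2$. Then replace $U_1$ by an independent uniform point of $D(v)$. By (4.1), the replacement changes $\|\alpha_n\|_{\tau_0}$ by at most $2b$. It changes $\|\alpha_{m,n}\|_\tau$ by at most $2M(m\tau)^{-1/2}|N_1-\rho|$, whose mean is at most $2b$. Thus, by (4.4), both norms are $O_P(b)$ under $P_1$, uniformly in $A$.

This proves the third statement. It also shows that $P^*\{\|\alpha_{m,n}\|_\tau>Cb\}\le\varepsilon_0$ with $P_1$-probability at least $1-\theta/4$. Given the sample, $\alpha_{m,n}$ is a sum of $m$ independent centered terms, each of $\|\cdot\|_\tau$-norm at most $2M(m\tau)^{-1/2}\le2b$. Lemma 3 and Markov's inequality now bound the last probability in (5.3) by $C(b/z)^{16}\le CA^2$. This proves the claim.

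Almost surely $q$ is continuous at $U_1$, so the two ends of $(0,1)$ can be treated alike. Put $z_1=1/(n^{1/2}q(U_1))\ge z$. On $\mathcal E$, the supremum of $|\alpha_n|/q$ between $U_1$ and the nearer of $\tau_0$ and $1-\tau_0$ equals $(1-n\bar U_1)z_1$. On the rest of $\{\bar s<\tau_0\}$ it is at most $KM$, by (5.1). Since $KM+Cb<z/2$ for small $A$,

$$T_n=(1-n\bar U_1)z_1\ge(1-A)z\quad\text{on }\mathcal E.\tag{5.4}$$

This expression is strictly monotone in $U_1$ on each interval of $D(v)$. So $T_n$ has no atoms on $\mathcal E$, and Lemma 2(b) applies to the union of the $n$ symmetric copies of $\mathcal E$.

Passing to a subsequence, we may assume that one of the cases below holds throughout.

*Step 4. The case $\rho>A^{1/2}$.* Here $Y\le CA^{1/4}<1$ on $\mathcal E$, so $Y=0$. The supremum of $|\alpha_{m,n}|/q$ over $\bar s<\tau$ therefore equals $|N_1-\rho|\rho^{-1/2}z_1$. Put $H(y)=P\{|N_1-\rho|\ge y\rho^{1/2}\}$. By (5.3) and (5.4),

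$$0\le p_n-H(1-n\bar U_1)\le CA^2,\qquad1-n\bar U_1\in[1-A,1].$$

If $\rho\le A^{-3}$, then $H$ takes at most $2A\rho^{1/2}+3\le5A^{-1/2}$ values on $[1-A,1]$. So $p_n$ lies in a nonrandom union of that many intervals, of total length at most $CA^{3/2}$.

If $\rho>A^{-3}$, the Berry–Esseen theorem places $p_n$ in a nonrandom interval of length at most $2\varphi(1)A+CA^{3/2}+o(1)$. Here $\varphi$ is the standard normal density, and $2\varphi(1)<0.49$.

In either case the total length is less than $A/2$. The probability that this happens is at least $(1-\theta)Ae^{-A}+o(1)$, which exceeds $3A/4$. This contradicts Lemma 2(b).

*Step 5. The case $\rho\le A^{1/2}$.* Put $v'=(1-A)\rho^{1/2}v\le v/R$, and let $Y'$ be the number of $i\ge2$ with $U_i\in D(v')$. We claim that on $\mathcal E$

$$P\{N_1\ge1\}\le p_n\le P\{N_1\ge1\}+\rho Y'+CA^{3/2}.\tag{5.5}$$

If $N_1\ge1$, then $T_{m,n}\ge(1-\rho)\rho^{-1/2}z_1\ge T_n$. This gives the lower bound.

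For the upper bound, suppose that $N_1=0$ and $\|\alpha_{m,n}\|_\tau<z/2$. Suppose also that no draw falls in $D(v')$ and that at most one draw falls in $\{\bar s\le\tau\}$. For $s<\tau$, the ratio $\alpha_{m,n}(s)/q(s)$ is the difference of two nonnegative terms. The monotonicity of $q$, (5.1) and (5.4) give

$$\sup_{s<\tau}\frac{m^{1/2}G_{m,n}(s)}{q(s)}<\frac{v'}{m^{1/2}}=(1-A)z\le T_n,$$

$$\sup_{s<\tau}\frac{m^{1/2}G_n(s)}{q(s)}\le\rho^{1/2}T_n+m^{1/2}d(1/m)\le A^{1/4}T_n+KM<T_n.$$

The right end is treated in the same way, and so $T_{m,n}<T_n$. Hence

$$p_n\le P\{N_1\ge1\}+CA^2+\rho Y'+(\rho Y)^2.$$

Since $\rho Y\le CA^{3/4}$ by (5.3), we obtain (5.5).

Under $P_1$, the variable $Y'$ is binomial with $n-1$ trials and success probability at most $\lambda(v')$. By (5.2),

$$m\lambda(v')\le(1-\varepsilon)(1-A)^{-2}n\lambda(v)\le(1-3\varepsilon/4)A.\tag{5.6}$$

Suppose first that $\rho>\eta A$. Then $n\lambda(v')\le1/\eta$, so $P_1\{Y'=0\}\ge2\theta$ for large $n$. By (5.5), with probability at least $\theta Ae^{-A}+o(1)$, a copy of $\mathcal E$ occurs and $p_n$ lies in a nonrandom interval of length $CA^{3/2}$. For small $A$ this contradicts Lemma 2(b).

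Suppose finally that $\rho\le\eta A$. Then $P\{N_1\ge1\}\le\rho\le\varepsilon A/8$. By (5.6), $\rho Y'$ has mean at most $(1-3\varepsilon/4)A$ and variance at most $\eta A^2$. Chebyshev's inequality gives

$$P_1\{\rho Y'>(1-5\varepsilon/8)A\}\le64\eta/\varepsilon^2\le\varepsilon/8.$$

Since $\theta\le\varepsilon/8$, (5.5) yields

$$P\{p_n\le(1-\varepsilon/3)A\}\ge(1-\varepsilon/4)Ae^{-A}+o(1).$$

For small $A$ this contradicts Lemma 2(a). ∎

*Proof of Theorem 2.* For admissible $q$, repeat the proof of Theorem 1(i) with cases 2 and 4 of Proposition 2.

If $q$ is not admissible, then $\ell(t)\mu(t)\le C_0$ along a sequence $t\downarrow0$. Take $n=\lceil r/t\rceil$, where $r=\sup_n n/m(n)$. Then $t/C\le1/m\le t$, and (4.2) gives $\mu(1/m)\le C/\ell(1/m)$. Choose $s\in\{1/m,1-1/m\}$ with $q(s)=\bar q(1/m)$.

Fix $L>0$. With probability tending to $e^{-2L}$, both spacings adjacent to the observation $Q_n(s)$ exceed $L/n$. If, in addition, this observation is not resampled, then

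$$S_{m,n}\ge\frac{m^{1/2}L}{nq(s)}\ge x_n:=L\mu(1/m)/C.$$

The conditional probability that it is not resampled is $(1-1/n)^m\ge c_1>0$. Hence $P^*\{S_{m,n}\ge x_n\}\ge c_1$ with probability bounded away from zero.

By (4.4), we can choose $L$ so that $P\{S_{m,n}\ge x_n\}\le c_1/2$ for large $n$. Consistency would force the difference between these conditional and unconditional probabilities to tend to zero in probability. This is a contradiction. ∎

*Proof of Theorem 3.* (i) For $0<u<v\le1/2$ let

$$Y(u,v)=\sup_{0<s\le v}|B(s)|/(s\vee u)^{1/2}.$$

Its variance is at most 1 and its mean is at most $C(v/u)^{1/2}$. By the proof of Lemma 1, its mean tends to infinity as $v/u\to\infty$, uniformly in $u$. Choose $R_j>1$ so that $(EY(u,R_ju))^2\ge2^{3j+7}/\varepsilon$ whenever $R_ju\le1/2$.

For integers $n_j$ to be chosen, put

$$u_j=1/n_j,\quad v_j=R_ju_j,\quad Y_j=Y(u_j,v_j),\quad x_j=1-2^{-j},\quad a_j=EY_j/x_j.$$

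We have $a_j\le CR_j^{1/2}$ and $\liminf m/n=0$. So the $n_j$ can be chosen successively such that

$$v_1\le1/4,\qquad v_j<1/m(n_j),\qquad v_{j+1}<u_j,\qquad a_{j+1}v_{j+1}^{1/2}\le a_ju_j^{1/2}.$$

Define $q(s)=a_j(s\vee u_j)^{1/2}$ on $(v_{j+1},v_j]$ and $q(s)=a_0$ on $(v_1,1)$. Here $a_0\ge a_1v_1^{1/2}$ is so large that $P\{\sup|B|>a_0/2\}\le\varepsilon/2$. Then $q\in\mathcal Q$, and

$$\|B\|=\max\Big\{\sup_{s>v_1}|B(s)|/a_0,\ \sup_jY_j/a_j\Big\}.$$

By Chebyshev's inequality,

$$P\{|Y_j/a_j-x_j|>2^{-j-3}\}\le\varepsilon2^{-j-1}.\tag{5.7}$$

Hence $Y_j/a_j\to1$ almost surely. It follows that $q\in\mathcal Q_0$ and $P\{\|B\|=1\}\ge1-\varepsilon$.

Put $y_j=1-3\cdot2^{-j-1}$ for $j\ge2$. Then $x_i+2^{-i-3}<y_j<x_j-2^{-j-3}$ for $i<j$. Since $1/m(n_j)>v_j$, (5.7) gives

$$P\{\|B\|_{1/m(n_j)}\le y_j\}\ge1-\varepsilon.$$

On the other hand, $\sup_{s\le u_j}|B(s)|/(a_ju_j^{1/2})=o_P(1)$, so (5.7) also gives

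$$P\{\|B\|_{1/n_j}>y_j\}\to1.$$

Along the sequence $n_j$ we have $m<n$, so Proposition 3 applies to all four processes. For $\alpha>\varepsilon$, it shows that both bootstrap critical values are at most $y_j$ with probability tending to one. It also shows that $T_{n_j}$ and $S_{n_j}$ exceed $y_j$ with probability tending to one. This proves (i).

(ii) Choose $n_1\ge8$ and $n_{j+1}\ge4n_j$ with $m(n_j)\ge j^4n_j$, and put $t_j=2/n_j$. Let $q=jt_j^{1/2}$ on $(t_{j+1},t_j]$ and $q=1$ on $(t_1,1)$. Then $q$ is nondecreasing and belongs to $\mathcal Q$. It is a Chibisov–O'Reilly function because

$$\sum_j\int_0^{t_j}s^{-1}\exp(-cj^2t_j/s)\,ds\le\sum_j\frac1{cj^2}<\infty.$$

By (4.4), $S_n=O_P(1)$.

Take $n=n_j$. Let $U_{1:n}<U_{2:n}$ be the two smallest observations, and let $N$ be the number of times $U_{1:n}$ is resampled. If $N<m/n$, then $Q_{m,n}(1/n)\ge U_{2:n}$, while $Q_n(1/n)=U_{1:n}$. If $N>m/n$, then $Q_{m,n}(s)=U_{1:n}$ and $Q_n(s)=U_{2:n}$ for $s$ slightly larger than $1/n$. Since $m/n\to\infty$, we have $P\{N=m/n\}\to0$. Therefore, with probability tending to one,

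$$S_{m,n}\ge\frac{m^{1/2}(U_{2:n}-U_{1:n})}{jt_j^{1/2}}\ge2^{-1/2}j\,n(U_{2:n}-U_{1:n}).$$

The right side tends to infinity in probability, and hence so does every bootstrap critical value. This proves (ii).

The final assertions follow from (i), (ii), Theorems 1(i) and 2, and the admissibility of every $q\in\mathcal Q_0$. ∎

## References

[S] The source paper on bootstrapped mean residual life, total time on test and Lorenz processes, cited by its own numbering.

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the m out of n bootstrap. *Econometric Theory* **26**, 426–468.

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15**, 724–731.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9**, 1196–1217.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than n observations: gains, losses, and remedies for losses. *Statist. Sinica* **7**, 1–31.

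Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–1818.

Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14**, 31–85.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* **17**, 1447–1471.

Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7**, 1–26.

Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7**, 116–138.

Giné, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17**, 684–691.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* **18**, 851–869.

Hall, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18**, 1342–1360.

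Hoffmann-Jørgensen, J., Shepp, L. A. and Dudley, R. M. (1979). On the lower tail of Gaussian seminorms. *Ann. Probab.* **7**, 319–342.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7**, 108–115.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Mason, D. M. (1983). The asymptotic distribution of weighted empirical distribution functions. *Stochastic Process. Appl.* **15**, 99–109.

Novikov, A., Frishling, V. and Kordzakhia, N. (1999). Approximations of boundary crossing probabilities for a Brownian motion. *J. Appl. Probab.* **36**, 1019–1030.
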